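\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}\newcommand{\bT}{\mathbf T}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}\newcommand{\br}{\mathbf r}
\newcommand{\bc}{\mathbf c}\newcommand{\bx}{\mathbf x}
\newcommand{\ii}{\mathrm i}\newcommand{\eps}{\varepsilon}
\newcommand{\mean}{\mathbb E\,}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}

\title{Worst-Case GMRES Iteration Counts for Positive Definite Systems,
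up to Constant Factors, from the Spectra of the Hermitian and
Skew-Hermitian Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Keywords:} GMRES bounds, superlinear convergence, outlying
eigenvalues, Hermitian preconditioning, Deflated GMRES

\textbf{AMS Subject Classification:} 65F10, 65F08, 31A15

\begin{abstract}
Unrestarted GMRES is considered for a matrix $\bA=\bM+\bN$ with positive
definite Hermitian part $\bM$. The preconditioner $\bH$ is Hermitian positive
definite, and the residual is minimized in the $\bH$-norm. From bounds on the
individual eigenvalues of $\bH\bM$ and $\bH\bN$, and a tolerance
$\eps\le1/e$, a scalar recursion produces a number $\Psi$. It is proved that
GMRES needs at most $C\Psi$ iterations, however nonnormal the problem is. It is
also proved that $\Psi/C$ iterations are needed for some normal matrix that
satisfies the same bounds, with the upper bounds for $\bH\bM$ relaxed by a
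factor $60$. The constant $C$ is absolute, but large. Consequences include the
order of the worst-case iteration count with and without spectral deflation,
when the bound on the condition number of $\bH\bM$ is at least $2$. For
coercive convection-diffusion problems in dimension $d$, preconditioned by any
$\bH$ spectrally equivalent to $\bM^{-1}$, the count grows at most like the
power $d/(d+1)$ of the P\'eclet number. The field of values gives the power $1$.
\end{abstract}

\section{Introduction}

Let $\bA\in\mathbb C^{n\times n}$ be positive definite (pd), meaning that its
Hermitian part is Hermitian positive definite (hpd). We study GMRES, in exact
arithmetic and without restarts, for
\[
\bA\bx=\mathbf b,\qquad \bA=\bM+\bN,\qquad
\bM=\tfrac12(\bA+\bA^*),\quad \bN=\tfrac12(\bA-\bA^*).
\]
The setting is that of Spillane and Szyld \cite{SS1,SS2}. An hpd preconditioner
$\bH$ is applied on the left, on the right or in split form, and the inner
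product is chosen so that
\begin{equation}\label{eq:gmres}
\|\br_k\|_\bH=\min_{q\in\mathbb P_k;\ q(0)=1}\|q(\bA\bH)\br_0\|_\bH .
\end{equation}
These assumptions hold throughout. The \emph{iteration count} is the first $k$
for which $\|\br_k\|_\bH\le\eps\|\br_0\|_\bH$. We always take $0<\eps\le1/e$
and write $L=\log(1/\eps)\ge1$.

In \cite{SS2} the field of values of $\bA\bH$ is enclosed in a rectangle whose
sides are given by the extreme eigenvalues of $\bH\bM$ and $\bH\bN$. The
Crouzeix--Palencia theorem \cite{CP} then leads to a min-max problem on this
rectangle, and deflating eigenvectors of $\bH\bN$ reduces its height. The
constant of \cite{CP} has since been lowered to $2$ \cite{Jin,LS}, but such a
bound still sees only the extreme eigenvalues. For Hermitian problems much more
is known: outliers can be removed at a known cost \cite{AL}, and superlinear
convergence is described by the whole spectrum \cite{BH,BK}. For nonnormal
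problems the spectrum of $\bA\bH$ cannot play this role in general \cite{GPS}.
We show that the spectra of $\bH\bM$ and $\bH\bN$ can.

A \emph{profile} $(\alpha,\beta,s)$ consists of three infinite sequences
\[
0<\alpha_1\le\alpha_2\le\cdots,\qquad \beta_1\ge\beta_2\ge\cdots,\qquad
s_1\ge s_2\ge\cdots\ge0,
\]
with $\alpha_i\le\beta_j$ for all $i,j$. The pair $(\bA,\bH)$ \emph{obeys} the
profile if, for each $j\le n$,
\begin{itemize}
\item the $j$-th smallest eigenvalue of $\bH\bM$ is at least $\alpha_j$,
\item the $j$-th largest eigenvalue of $\bH\bM$ is at most $\beta_j$,
\item the $j$-th largest modulus of an eigenvalue of $\bH\bN$ is at most $s_j$.
\end{itemize}
For a given pair, one may fix any $c>0$ and use the eigenvalues themselves,
with $\alpha_j$ truncated above at $c$ and $\beta_j$ truncated below at $c$,
and with $(\alpha_j,\beta_j,s_j)=(c,c,0)$ for $j>n$. Let
$k^*(\alpha,\beta,s)$ be the supremum of the iteration count over all pairs, of
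any order, that obey the profile, and over all $\br_0\neq\mathbf 0$.

Define positive numbers $h_1,h_2,\dots$ successively by the scalar equations
\begin{equation}\label{eq:rec}
L+\sum_{i<j}\log\frac{h_j}{h_i}
=\max\Big\{\frac{\alpha_j}{h_j},\ \#\{i<j;\ ih_i>s_i\}\Big\},
\end{equation}
and set
\begin{equation}\label{eq:Psi}
\Psi=\Psi(\alpha,\beta,s):=\min\{j;\ jh_j>\max(\beta_j,s_j)\}.
\end{equation}
Our main result (Theorems~\ref{th:upper} and~\ref{th:lower}) is that, for every
profile,
\begin{equation}\label{eq:main}
k^*(\alpha,\beta,s)\le C\,\Psi
\qquad\text{and}\qquad
k^*(\alpha,60\beta,s)\ge\Psi/C,
\end{equation}
where $C$ is an absolute constant and the lower bound is attained by a real
normal matrix. Some relaxation of $\beta$ is necessary, since a profile may
otherwise force $\bA\bH$ to be a multiple of $\bI$. If
$\inf\beta_j\ge60\sup\alpha_j$, then $k^*\asymp\Psi$ with no relaxation. Here
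$\asymp$ means equality up to absolute constant factors.

The recursion can be solved when the eigenvalues of $\bH\bM$ are only known to
lie in $[1,\mu]$, with $\mu\ge2$. In Section~\ref{sec:rect} we find that
\begin{equation}\label{eq:rect}
k^*\asymp L\sqrt{(1+\rho)(\mu+\rho)},\qquad
\rho:=\min_{i\ge0}\Big(s_{i+1}+\frac iL\Big).
\end{equation}
Thus, in the worst case, GMRES behaves as if the field of values were the
rectangle $[1,\mu]+\ii[-\rho,\rho]$. The rectangle of \cite{SS2} has
half-height $s_1$, which can be arbitrarily larger than $\rho$. The same
section gives the order of the worst-case gain from spectral deflation, and
Section~\ref{sec:cd} treats convection-diffusion-reaction problems.

The closest earlier bounds for nonnormal matrices are due to Moret \cite{Mo}
and Blechta \cite{Bl}; see \cite{NCL} for a recent extension. For $\bH=\bI$,
\cite[Lemma 4.3]{Bl} bounds the relative residual by the product of the $k$
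largest singular values of $\bI-\lambda\bA^{-1}$, for any $\lambda$. If
$\bA=\bI+\bN$ and $\lambda=1$, a large singular value $s_j$ of $\bN$
contributes the factor $(1+s_j^{-2})^{-1/2}$. This is a gain of order
$s_j^{-2}$ per step, whereas Theorem~\ref{th:explicit} below gives the order
$s_j^{-1}$. Without outliers, the latter order is that of \cite{BGT}. Other
treatments of outliers involve resolvent norms or spectral projectors
\cite{CIKM,Em}, which a profile does not provide. Complex analysis was applied
to compact perturbations by Nevanlinna \cite{Ne}. Matching upper and lower
bounds in terms of the location of the eigenvalues of $\bA$ were recently
obtained in \cite{CEMMU} for normal matrices. Their extension to nonnormal
matrices involves the condition number of the eigenvectors.

In summary, the contribution of this article is a two-sided bound for GMRES in
which only the eigenvalues of two Hermitian problems appear. It shows that,
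given this information, nonnormality increases the worst-case iteration count
by at most a constant factor, in the sense of \eqref{eq:main}.

\section{GMRES convergence bounds}\label{sec:upper}

Replacing $\bA$ and $\br_0$ by $\bH^{1/2}\bA\bH^{1/2}$ and $\bH^{1/2}\br_0$
turns \eqref{eq:gmres} into Euclidean GMRES. The Hermitian and skew-Hermitian
parts of the new matrix are similar to $\bH\bM$ and $\bH\bN$. In the proofs of
this section we therefore take $\bH=\bI$ and $\|\br_0\|=1$, and we fix a
profile obeyed by $\bA$.

We write $\Re\bX=(\bX+\bX^*)/2$, $\Im\bX=(\bX-\bX^*)/(2\ii)$ and
$\log_+=\max(\log,0)$. The singular values
$\sigma_1(\bX)\ge\sigma_2(\bX)\ge\cdots$ are continued by zeros. Cauchy
interlacing and Weyl's inequalities \cite{Bh} are used freely, as are two more
classical facts.
\begin{itemize}
\item (Schur form.) In a suitable orthonormal basis, the real and imaginary
parts of the eigenvalues of $\bX$ are the diagonal entries of $\Re\bX$ and
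$\Im\bX$.
\item (Harnack's inequality.) If $f\ge0$ is harmonic in an open half-plane,
then $|\nabla f(z)|\le f(z)/\operatorname{dist}(z)$, where
$\operatorname{dist}(z)$ is the distance from $z$ to the boundary.
\end{itemize}

\subsection{From the residual to a nonnegative potential}

Assume that $\br_k\ne\mathbf 0$. Then
$\mathcal K=\operatorname{span}\{\br_0,\bA\br_0,\dots,\bA^k\br_0\}$ has
dimension $k+1$. Let $\bT$ be the orthogonal compression of $\bA$ to
$\mathcal K$, and let $\bc=\br_k/\|\br_k\|\in\mathcal K$ and
$\delta=\alpha_1/2$. For $|w|\le\delta$ define the matrix of order $k+2$
\[
\bB_w:=(\alpha_1+w)\oplus(\bT+w\,\br_0\bc^*).
\]
Since $\Re\bB_0\succeq2\delta\bI$ and $\|\bB_w-\bB_0\|\le\delta$,
\begin{equation}\label{eq:ReB}
\Re\bB_w\succeq\tfrac12\Re\bB_0\succeq\delta\bI .
\end{equation}
Let $\mathbb E$ denote the mean over the circle $|w|=\delta$, and let $\nu$ be
the mean of the eigenvalue counting measure of $\bB_w$. It has mass $k+2$ and
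compact support in $\{\Re\theta\ge\delta\}$. Averaging over rank-one
perturbations is a standard device in spectral theory. Here it expresses slow
convergence in terms of eigenvalues alone.

\begin{lemma}\label{lem:pot}
For every $z\in\mathbb C$,
\[
v(z):=\log\frac8{\|\br_k\|}+\int\log\Big|1-\frac z\theta\Big|\,d\nu(\theta)\ge0 .
\]
\end{lemma}

\begin{proof}
We have $\bc^*\br_0=\|\br_k\|$, and $\bc^*\bT^j\br_0=\bc^*\bA^j\br_0=0$ for
$1\le j\le k$. Hence $z\,\bc^*(z\bI-\bT)^{-1}\br_0-\|\br_k\|=O(z^{-k-1})$ at
infinity. Multiplying by $\chi(z)=\det(\bI-z\bT^{-1})$, of degree $k+1$, gives
a bounded polynomial. This polynomial equals its value $-\|\br_k\|$ at $0$, so
\[
\bc^*(z\bI-\bT)^{-1}\br_0=\|\br_k\|\,\frac{\chi(z)-1}{z\chi(z)},
\qquad
\frac{\det(\bT+w\br_0\bc^*-z\bI)}{\det\bT}
=\chi(z)-w\|\br_k\|\frac{\chi(z)-1}z .
\]
Let $z\neq0$, the case $z=0$ being trivial. By Jensen's formula,
$\mean\log|p+wq|=\log\max(|p|,\delta|q|)$ for $p,q\in\mathbb C$. Since
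$1\le|\chi|+|\chi-1|$ and $\|\br_k\|\le1$,
\[
\mean\log\Big|\frac{\det(\bT+w\br_0\bc^*-z\bI)}{\det\bT}\Big|
\ge-\log\Big(1+\frac{|z|}{\delta\|\br_k\|}\Big)
\ge\log\frac{\delta\|\br_k\|}{\delta+|z|}.
\]
By \eqref{eq:ReB}, $\det(\bT+w\br_0\bc^*)$ has no zero in $|w|\le\delta$, so
the mean of the logarithm of its modulus is $\log|\det\bT|$. The remaining
block of $\bB_w$ contributes
\[
\mean\log\Big|1-\frac z{2\delta+w}\Big|
=\log\frac{\max(|z-2\delta|,\delta)}{2\delta}
\ge\log\frac{\delta+|z|}{8\delta}.
\]
Adding the two contributions gives
$\mean\log|\det(\bI-z\bB_w^{-1})|\ge\log(\|\br_k\|/8)$.
\end{proof}

For $x\ge0$ let $u(x):=v(-x)$. A dot denotes the operator $x\,d/dx$, so that
\[
\dot u(x)=\int\Re\frac x{x+\theta}\,d\nu(\theta)\ge0 .
\]
Harnack's inequality in $\{\Re z<\delta\}$ gives $u'(x)\le u(x)/(x+\delta)$.
Therefore
\begin{equation}\label{eq:harn}
u(x)\le\Big(1+\frac{2x}{\alpha_1}\Big)u(0),\qquad \dot u\le u,\qquad
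u(x)/x\text{ is nonincreasing}.
\end{equation}

\subsection{A bound with small constants}

Inequality \eqref{eq:harn} already shows that GMRES disposes of the large
eigenvalues of $\bH\bN$ without any deflation.

\begin{theorem}\label{th:explicit}
Let $\bA$ be pd and $\bH$ hpd. Let $\lambda_{\min},\lambda_{\max}$ be the
extreme eigenvalues of $\bH\bM$, and $\sigma_j$ the singular values of
$\bH^{1/2}\bA\bH^{1/2}$. For all $k<n$ and $x>0$,
\[
\frac{\|\br_k\|_\bH}{\|\br_0\|_\bH}\le
8\prod_{j=1}^{k+1}\Big(1+\frac{x^2}{\sigma_j^2}\Big)^{-\lambda_{\min}/(4x)} .
\]
In particular, if at most $m$ eigenvalues of $\bH\bN$ exceed $\tau\ge0$ in
modulus, then
\begin{equation}\label{eq:delay}
\frac{\|\br_k\|_\bH}{\|\br_0\|_\bH}\le
8\exp\Big(-\frac{(k-m)\,\lambda_{\min}}{5(\lambda_{\max}+\tau)}\Big)
\qquad\text{for all }k\ge m .
\end{equation}
\end{theorem}

\begin{proof}
Assume $\br_k\neq\mathbf 0$ and take $\alpha_1=\lambda_{\min}$. By
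\eqref{eq:ReB}, $\log|\det(\bI+x\bB_w^{-1})|$ is harmonic in $w$ for
$|w|\le\delta$. Since $\Re\bT^{-1}\succ0$,
\[
u(x)-u(0)=\log|\det(\bI+x\bB_0^{-1})|
\ge\tfrac12\log\det(\bI+x^2\bT^{-*}\bT^{-1})
\ge\frac12\sum_{j=1}^{k+1}\log\Big(1+\frac{x^2}{\sigma_j^2}\Big).
\]
By \eqref{eq:harn} the left side is at most $(2x/\alpha_1)\log(8/\|\br_k\|)$.
This is the first bound. For the second, take $x=2(\lambda_{\max}+\tau)$, and
use $\sigma_j\le x/2$ for $j>m$ and $(\log5)/8>1/5$.
\end{proof}

\subsection{The general case}

We first record the properties of \eqref{eq:rec}. Its first equation gives
$h_1=\alpha_1/L$. For $j\ge2$ the left side increases strictly and without
bound in $h_j$, and the right side does not increase. At $h_j=h_{j-1}$ the left
side is at most the right side. So $h_j$ exists, is unique, and satisfies
$h_j\ge h_{j-1}$. Set
\[
y_j:=jh_j,\qquad m_0:=\#\{i;\ y_i\le s_i\},\qquad
\Lambda_j:=L+\sum_{i<j}\log\frac{h_j}{h_i}.
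\]
The $y_j$ increase to infinity, so $y_i\le s_i$ exactly when $i\le m_0$. Thus
\begin{equation}\label{eq:Lam}
\Lambda_j=\max\Big(\frac{\alpha_j}{h_j},\,j-1-m_0\Big),\qquad
\Lambda_{j+1}-\Lambda_j=j\log\frac{h_{j+1}}{h_j}.
\end{equation}
Since $\alpha_\Psi\le\beta_\Psi<\Psi h_\Psi$, we also have
\begin{equation}\label{eq:PsiL}
\Psi\ge m_0+1,\qquad L\le\Lambda_\Psi<\Psi .
\end{equation}

Next, each of the three sequences in the profile is turned into an inequality
for $u$.

\begin{lemma}\label{lem:three}
Let $x>0$ and $j\ge1$.
\begin{enumerate}
\item[(a)] $\displaystyle u(x)-\dot u(x)\ge
\frac{\alpha_{j+1}}{4x}\big(\dot u(x)-8(j+1)\big)$.
\item[(b)] If $m\ge0$, $\tau>0$ and $\tau\ge s_{m+1}$, then
$2\dot u(x)\le u(x)+200\,(m+3+u(\tau))$.
\item[(c)] If $x\ge2(\beta_j+s_j)$, then $k+2\le4j+2u(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $a>0$. For each $\theta$ with $\Re\theta<a$, replace $|z-\theta|$ in
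the definition of $v$ by $|z-\theta'|$, where $\theta'=2a-\bar\theta$. The
resulting function $v_a$ is harmonic in $\{\Re z<a\}$, and $v_a\ge v\ge0$
there. Moreover
\begin{equation}\label{eq:va}
v_a(-x)=u(x)+\int_{\Re\theta<a}g\,d\nu,\qquad
g=\log\Big|\frac{x+\theta'}{x+\theta}\Big| .
\end{equation}
From $|\theta'-\theta|\le2a$, $|x+\theta|\ge x$ and $|x+\theta'|\ge x+a$ we get
$g\le2a/x$ and $(x+a)|\partial_xg|\le2a/x$. Harnack's inequality for $v_a$ at
$-x$ now gives
\[
(x+a)u'(x)\le u(x)+\frac{4a}x\,\nu\{\Re\theta<a\}.
\]
Take $a=\alpha_{j+1}/4$. By \eqref{eq:ReB} and interlacing, $\Re\bB_w$ is hpd
and has at most $j+1$ eigenvalues below $2a$. Suppose that $\bB_w$ has $l$
eigenvalues with real part below $a$. By the Schur form, the sum of these real
parts is at least the sum of the $l$ smallest eigenvalues of $\Re\bB_w$. So
$la\ge2a(l-j-1)$. Hence $\nu\{\Re\theta<a\}\le2(j+1)$, and (a) follows.

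\smallskip
(b) Write $z=-\zeta^2$ and $\theta=-\omega^2$ with $\Re\omega\ge0$, so that
$|z-\theta|=|\zeta-\omega||\zeta+\omega|$. In the definition of $v$, replace
$|\zeta-\omega|$ by $|\zeta+\bar\omega|$. This gives a harmonic function in
$\{\Re\zeta>0\}$ that is at least $v(-\zeta^2)\ge0$. At $\zeta=\sqrt x$ its
value is $u(x)+\int\operatorname{artanh}t\,d\nu$, where
\[
t=\frac{2\sqrt x\,\Re\omega}{x+|\theta|}
\le\sqrt2\,\frac{|\Im\theta|}{|\theta|}\,\frac{\sqrt{x|\theta|}}{x+|\theta|}
\le\frac1{\sqrt2}.
\]
Here we used $\Re\omega=|\theta|^{1/2}|\sin(\frac12\arg\theta)|$ and
$|\arg\theta|<\pi/2$. Along the positive axis
$|\zeta\partial_\zeta t|\le t$, so both $\operatorname{artanh}t$ and
$|\zeta\partial_\zeta\operatorname{artanh}t|$ are at most $2t$. Harnack's
inequality gives
\begin{equation}\label{eq:slit}
2\dot u(x)\le u(x)+4\int t\,d\nu .
\end{equation}

To bound the integral, let $R\ge\tau$ and $\bX=(\bB_w+R\bI)^{-1}$. Then
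\[
\|\bX\|\le1/R,\qquad \Im\bX=-\bX^*(\Im\bB_w)\bX,\qquad
\Re\bX\succeq R\,\bX^*\bX .
\]
The matrix $\Im\bB_w$ is the sum of a matrix of rank at most $m+3$ and a matrix
of norm at most $\tau$. By the Schur form and Weyl's inequalities, the
eigenvalues $\theta$ of $\bB_w$ satisfy
\[
\sum_\theta\frac{R\,|\Im\theta|}{|\theta+R|^2}
\le R\sum_i\sigma_i(\Im\bX)
\le m+3+R\tau\tr(\bX^*\bX)\le m+3+\tau\tr\Re\bX .
\]
By \eqref{eq:harn}, $\mean\tr\Re\bX=u'(R)\le u(R)/R\le u(\tau)/\tau$. On the
annulus $R/4<|\theta|\le R$ we have $R|\theta|/|\theta+R|^2\ge4/25$. Therefore
\[
\int_{R/4<|\theta|\le R}\frac{|\Im\theta|}{|\theta|}\,d\nu
\le\frac{25}4\,(m+3+u(\tau)).
\]
Use this for $R=4\tau,4^2\tau,\dots$. The suprema over these annuli of
\[
\frac{\sqrt{x|\theta|}}{x+|\theta|}\le
\min\big(\sqrt{|\theta|/x},\sqrt{x/|\theta|}\big)
\]
add up to at most $2+1+2=5$. Finally, $\Re(\tau/(\tau+\theta))\ge1/2$ for
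$|\theta|\le\tau$, so $\nu\{|\theta|\le\tau\}\le2\dot u(\tau)\le2u(\tau)$.
Altogether $\int t\,d\nu\le50(m+3+u(\tau))$, and (b) follows from
\eqref{eq:slit}.

\smallskip
(c) We have $\sigma_{2j-1}(\bT)\le\beta_j+s_j\le x/2$, and $\bB_w-(0\oplus\bT)$
has rank at most $2$. So the contraction $\bB_w(\bB_w+x\bI)^{-1}$ has at most
$2j$ singular values above $1/2$. Hence
\[
k+2-\dot u(x)=\mean\Re\tr\big(\bB_w(\bB_w+x\bI)^{-1}\big)\le2j+\tfrac12(k+2).
\]
We conclude with $\dot u\le u$.
\end{proof}

By (c), a long run of GMRES forces $u$ to become large. By (a) and (b), $u$ can
only grow slowly. The recursion \eqref{eq:rec} is designed to track this
growth.

\begin{theorem}[Upper bound]\label{th:upper}
For every profile and every $\eps\le1/e$,
$k^*(\alpha,\beta,s)\le2^{26}\,\Psi(\alpha,\beta,s)$.
\end{theorem}

\begin{proof}
Let $\|\br_k\|>\eps$, so that $u(0)\le L+\log8\le4L$. We compare $u$ with
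\[
V(x):=L+\sum_{i\ge1}\log_+\frac x{y_i}.
\]
On $[y_j,y_{j+1}]$ we have $\dot V=j$. Also
$V(y_{j+1})=\Lambda_{j+1}+\log((j+1)^j/j!)$, and
$(j+1)^j/j!=\prod_{i\le j}(1+1/i)^i$. Hence
\begin{equation}\label{eq:V}
\Lambda_{j+1}+j\log2\le V(y_{j+1})<\Lambda_{j+1}+j\qquad(j\ge1).
\end{equation}
Suppose that a smooth function $f$ satisfies $f(y_j)\le V(y_j)$ and
\begin{equation}\label{eq:cmp}
\dot f(x)\ge j\ \Longrightarrow\ f(x)\ge j+\Lambda_{j+1}
\qquad\text{for }x\in[y_j,y_{j+1}].
\end{equation}
By \eqref{eq:V}, $\dot f<\dot V$ at every point of this interval where $f=V$.
So $f\le V$ on the whole interval.

We apply this to $f(x)=(u(x/16)+E)/C_1$, with $E\ge0$ and $C_1\ge32$. If
$x\le y_{j+1}$ and $\dot f(x)\ge j\ge(j+1)/2$, then
Lemma~\ref{lem:three}(a) gives
\begin{equation}\label{eq:fa}
f(x)-\dot f(x)\ge\frac{4\alpha_{j+1}}x\Big(\dot f(x)-\frac{j+1}4\Big)
\ge\frac{\alpha_{j+1}}{h_{j+1}} .
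\end{equation}

First take $E=0$ and $C_1=32$. Since $y_1\le\alpha_1$, \eqref{eq:harn} gives
$f(y_1)\le L=V(y_1)$. For $j\le m_0$ we have
$\Lambda_{j+1}=\alpha_{j+1}/h_{j+1}$, so \eqref{eq:fa} implies \eqref{eq:cmp}.
With $\tau:=y_{m_0+1}>s_{m_0+1}$ we obtain
\[
u(\tau/16)\le32V(\tau),\qquad u(\tau)\le512V(\tau).
\]

Next take $E=200(m_0+3+u(\tau))$ and $C_1=2^{17}$. As
$V(\tau)\ge1+m_0\log2$, we have $E\le200\cdot515\,V(\tau)$, and so
$f(\tau)\le V(\tau)$. Lemma~\ref{lem:three}(b) says that $f\ge2\dot f$.
Together with \eqref{eq:fa} and \eqref{eq:Lam}, this gives \eqref{eq:cmp} for
all $j\ge m_0+1$. Thus $f\le V$ on $[\tau,\infty)$.

By \eqref{eq:PsiL} and \eqref{eq:V}, $y_\Psi\ge\tau$ and $V(y_\Psi)\le2\Psi$.
Hence $u(4y_\Psi)\le64\,u(y_\Psi/16)\le2^{24}\Psi$. Since
$4y_\Psi\ge2(\beta_\Psi+s_\Psi)$, Lemma~\ref{lem:three}(c) gives
$k+2\le2^{26}\Psi$.
\end{proof}

\section{Sharpness: a min-max problem on a finite set}\label{sec:lower}

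Let $\mathcal Z$ be a set of $n$ nonzero complex numbers, called nodes. For
$z\in\mathcal Z$ let
\[
\Pi(z):=\prod_{z'\in\mathcal Z\setminus\{z\}}\Big|1-\frac z{z'}\Big|,
\qquad\text{and let}\qquad S:=\sum_{z\in\mathcal Z}\frac1{\Pi(z)} .
\]
As in Liesen and Tich\'y \cite{LT}, take $\bA=\operatorname{diag}(\mathcal Z)$,
and let $\br_0$ be the unit vector with entries $(S\,\Pi(z))^{-1/2}$. If
$q\in\mathbb P_{n-1}$ and $q(0)=1$, then Lagrange interpolation and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lagr}
1\le\sum_{z\in\mathcal Z}\frac{|q(z)|}{\Pi(z)}\le S\,\|q(\bA)\br_0\| .
\end{equation}
So the iteration count is $n$ whenever $S<e^L$. We construct such a set from
the numbers $h_j$. In this section $K:=64$.

\paragraph{Nodes on a vertical arc.}
Let $p=\lfloor m_0/(2K)\rfloor$ and $n_0=2p+1$, so that
$n_0\le m_0+1\le2Kn_0$. Let $e_0=0$, and $e_j=j-\frac12$ for $j\ge1$. For
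$0\le j\le p$ define
\[
\eta_j=h_{2j+1},\qquad G_j=L+\sum_{0\le i<j}\log\frac{\eta_j}{\eta_i},\qquad
z_{\pm j}=a_j\pm\ii b_j:=2\eta_j(G_j\pm\ii Ke_j).
\]
Separating odd and even indices in the definition of $\Lambda_{2j+1}$ shows
that $G_j\le\Lambda_{2j+1}\le2G_j$. By \eqref{eq:Lam},
$\Lambda_{2j+1}=\alpha_{2j+1}/\eta_j$. Hence
\begin{equation}\label{eq:aj}
\alpha_{2j+1}\le a_j\le2\alpha_{2j+1}.
\end{equation}

\paragraph{Nodes further out on the real axis.}
Let $D_l=\Lambda_l+m_0+1$ and $g_l=h_l/D_l$. By \eqref{eq:Lam}, $D_l\ge l$ and
\begin{equation}\label{eq:g}
l\log\frac{g_{l+1}}{g_l}=\int_{D_l}^{D_{l+1}}\Big(1-\frac lt\Big)dt\ge0 .
\end{equation}
For $j\ge0$ define
\[
\gamma_j=g_{n_0+j},\qquad
\Gamma_j=D_{n_0}+n_0\log\frac{\gamma_j}{\gamma_0}
+\sum_{1\le i<j}\log\frac{\gamma_j}{\gamma_i},\qquad
x_j=20\gamma_j(\Gamma_j^2+K^4j^2).
\]
The increment $\Gamma_{j+1}-\Gamma_j$ is the quantity \eqref{eq:g} for
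$l=n_0+j$. Let $J=n_0+j$. For $l<J$ the integrand lies in $[0,1]$, and it is at
least $1/2$ when $t\ge2J$. Therefore
$\Gamma_j\ge D_{n_0}+\frac12(D_J-D_{n_0}-2J)$. Using $n_0\le D_{n_0}\le\Gamma_j$
we get
\begin{equation}\label{eq:xj}
\Gamma_j\le D_J\le3\Gamma_j+2j,\qquad\text{and so}\qquad
x_j\ge g_JD_J^2=h_JD_J\ge\alpha_{n_0+j}.
\end{equation}
The number $x_0=20\eta_p\Gamma_0$ is auxiliary and is not a node. Since
$G_p+Kp\le\Gamma_0$,
\begin{equation}\label{eq:sep}
x_0/|z_{\pm i}|\ge10\,\eta_p/\eta_i\ge10\qquad(0\le i\le p).
\end{equation}
The sequences $b_j$ and $x_j$ increase strictly, so all the points constructed
are distinct.

\begin{lemma}\label{lem:nodes}
For every $n_1\ge0$, the set
$\mathcal Z=\{z_j;\ |j|\le p\}\cup\{x_j;\ 1\le j\le n_1\}$ satisfies $S<e^L$.
\end{lemma}

\begin{proof}
The product formulas for the sine and cosine give, for $j\ge1$ and $t>0$,
\begin{equation}\label{eq:prod}
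\begin{aligned}
\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|&=\frac12,&\qquad
\prod_i\Big(1+\frac{t^2}{i^2}\Big)&\le e^{\pi t},\\
\prod_{i\ne j}\Big|1-\frac{e_j^2}{e_i^2}\Big|&=\frac{\pi e_j}2,&
\prod_i\Big(1+\frac{t^2}{e_i^2}\Big)&\le e^{\pi t},
\end{aligned}
\end{equation}
where $i$ runs over the positive integers. The finite products below are
bounded from below by infinite ones, since the added factors are less than $1$.
With $\vartheta:=\pi\Gamma_0/K^2$ we also have
\begin{equation}\label{eq:sumx}
\frac{x_j}{x_0}\ge\frac{\gamma_j}{\gamma_0}
\Big(1+\frac{K^4j^2}{\Gamma_0^2}\Big),\qquad
\sum_{j\ge1}\Big(1+\frac{K^4j^2}{\Gamma_0^2}\Big)^{-1}\le\frac\vartheta2 .
\end{equation}

\emph{The nodes $x_j$.} Let $Q=\prod_{|i|\le p}(x_0/|z_i|-1)$. By
\eqref{eq:sep}, $Q\ge9^{n_0}e^{G_p-L}\ge9$. Consequently
$\Gamma_0\le2G_p+2Kn_0\le K(L+\log Q)$, and $2\vartheta\le(L+\log Q)/10$.

Fix $j\ge1$ and let $t=\Gamma_j/K^2$. The nodes $z_i$ contribute at least
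$Q(x_j/x_0)^{n_0}$ to $\Pi(x_j)$. As $\gamma_i$ and $\Gamma_i$ are
nondecreasing,
\[
\Big|1-\frac{x_j}{x_i}\Big|\ge\frac{\gamma_j}{\gamma_i}\,
\frac{j^2-i^2}{i^2+t^2}\quad(i<j),\qquad
\Big|1-\frac{x_j}{x_i}\Big|\ge\frac{i^2-j^2}{i^2+t^2}\quad(i>j).
\]
From \eqref{eq:prod}, \eqref{eq:sumx} and the definition of $\Gamma_j$,
\[
\Pi(x_j)\ge\frac Q2\,e^{\Gamma_j-\Gamma_0-\pi t}
\Big(1+\frac{K^4j^2}{\Gamma_0^2}\Big)
\ge\frac Q2\,e^{-\vartheta}\Big(1+\frac{K^4j^2}{\Gamma_0^2}\Big).
\]
Summing the reciprocals,
\begin{equation}\label{eq:Sreal}
\sum_{j=1}^{n_1}\frac1{\Pi(x_j)}\le\frac{\vartheta e^\vartheta}Q
\le\frac{e^{2\vartheta}}Q\le e^{L/10}\,9^{-9/10}\le\frac{e^{L/10}}7 .
\end{equation}

\emph{The nodes $z_j$.} Fix $0\le j\le p$ and now let $t=G_j/K$. For
$1\le i\le p$ with $i\neq j$, the pair $z_{\pm i}$ contributes to $\Pi(z_j)$
the factor
\[
F_i=\frac{|z_j-z_i||z_j-z_{-i}|}{|z_i|^2}
\ge\frac{d^2+|b_i^2-b_j^2|}{|z_i|^2},\qquad d=a_i-a_j,
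\]
by the Cauchy--Schwarz inequality. For $i<j$ this gives
\[
F_i\ge\frac{\eta_j^2}{\eta_i^2}\,\frac{e_j^2-e_i^2}{e_i^2+t^2}.
\]
For $i>j$ we have $0\le2a_jd\le|z_i|^2/2$ and $b_i\ge2K\eta_je_i$, so
\[
F_i\ge\frac{d^2+b_i^2-b_j^2}{d^2+b_i^2+a_j^2}
\Big(1-\frac{2a_jd}{|z_i|^2}\Big)
\ge\frac{e_i^2-e_j^2}{e_i^2+t^2}\,\exp\Big(-\frac{4a_ja_i}{|z_i|^2}\Big).
\]
To sum the exponents, write
\[
\sum_{i>j}\frac{a_ja_i}{|z_i|^2}
=G_j\sum_{i>j}\frac{\eta_j}{\eta_i}\,\frac{G_i}{G_i^2+K^2e_i^2}
\le G_j\sum_{i\ge1}\frac{G_j}{G_j^2+K^2e_i^2}
+\frac{G_j\eta_j}{K^2}\sum_{i>j}\frac{G_i-G_j}{\eta_ie_i^2}.
\]
The first sum on the right equals $\frac\pi{2K}\tanh(\pi t)$. In the second,
insert $G_i-G_j=\sum_{l=j}^{i-1}(l+1)\log(\eta_{l+1}/\eta_l)$ and use
$\sum_{i>l}e_i^{-2}\le5/(l+1)$. That sum is then at most
\[
5\sum_{l\ge j}\frac{\log(\eta_{l+1}/\eta_l)}{\eta_{l+1}}
\le5\sum_{l\ge j}\Big(\frac1{\eta_l}-\frac1{\eta_{l+1}}\Big)\le\frac5{\eta_j}.
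\]
Thus $\sum_{i>j}a_ja_i/|z_i|^2\le(\pi/2+5/K)t\le2t$.

By \eqref{eq:sep} and \eqref{eq:sumx}, the nodes $x_i$ contribute at least
\[
\prod_i\Big(1-\frac{a_j}{x_i}\Big)\ge\exp\Big(-\frac{a_j\vartheta}{x_0}\Big)
\ge e^{-t/2}.
\]
If $j\ge1$ there are two further factors. The node $z_{-j}$ contributes
$2e_j/(e_j^2+t^2)^{1/2}$, and $z_0$ contributes at least
$b_j/a_0=Ke_j\eta_j/(L\eta_0)$. By \eqref{eq:prod},
\[
\frac{2e_j}{(e_j^2+t^2)^{1/2}}\prod_{i\ne j}\frac{|e_i^2-e_j^2|}{e_i^2+t^2}
\ge\pi(e_j^2+t^2)^{1/2}e^{-\pi t}\ge\pi e_je^{-\pi t}.
\]
Collecting all factors, and using $\pi+8+\frac12<12$, we find
\[
\Pi(z_0)\ge e^{-12L/K},\qquad
\Pi(z_{\pm j})\ge\frac{\pi Ke_j^2}L\,e^{G_j-L-12G_j/K}
\ge\frac{\pi Ke_j^2}L\,e^{-12L/K}\quad(j\ge1).
\]
Since $\sum_{j\ge1}e_j^{-2}=\pi^2/2$, the reciprocals add up to at most
$(1+\pi L/K)e^{12L/K}\le e^{L/4}$. With \eqref{eq:Sreal} this gives
$S\le\frac87e^{L/4}<e^L$.
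\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
For every profile $(\alpha,\beta,s)$ and every $\eps\le1/e$, there are a real
normal matrix $\bA$ and a real vector $\br_0$ such that $(\bA,\bI)$ obeys
$(\alpha,60\beta,s)$ and the iteration count is at least
$2^{-13}\,\Psi(\alpha,\beta,s)$.
\end{theorem}

\begin{proof}
Let $k=\Psi-1$. By \eqref{eq:PsiL}, $k\ge\max(1,m_0)$. If $k=m_0$, take
$n_1=0$; then $n=n_0\ge\Psi/128$. If $k>m_0$, take
$n_1=\lfloor(k-n_0)/K^2\rfloor$; then $n=n_0+n_1$ satisfies $k/K^2\le n\le k$.
In both cases $n\ge2^{-13}\Psi$, and the iteration count is $n$ by
Lemma~\ref{lem:nodes} and \eqref{eq:lagr}. It remains to check the profile.

In the list $z_0,z_1,z_{-1},\dots,z_p,z_{-p},x_1,\dots,x_{n_1}$, the $l$-th
entry has real part at least $\alpha_l$, by \eqref{eq:aj} and \eqref{eq:xj}.
So the $l$-th smallest real part is at least $\alpha_l$.

There are $2p\le m_0$ nonreal nodes. If $p\ge1$, their imaginary parts are
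bounded in modulus by $b_p\le2Kp\,h_{2p+1}\le y_{m_0}\le s_{m_0}$.

By \eqref{eq:aj}, $a_j\le2\beta_n$ for all $j$. If $n_1>0$, then $k>m_0$, so
$y_k\le\beta_k$ by the minimality of $\Psi$. From \eqref{eq:Lam},
$h_kD_k\le\alpha_k+y_k\le2\beta_k$. By \eqref{eq:xj} and $D_k\ge k$, for
$j\le n_1$,
\[
x_j\le20(g_kD_k^2+g_kk^2)\le20(h_kD_k+y_k)\le60\beta_k\le60\beta_n .
\]

Finally, conjugate nodes carry equal entries of $\br_0$. A unitary change of
basis therefore makes $\bA$ and $\br_0$ real.
\end{proof}

\begin{corollary}\label{cor:two}
If $\eps\le1/e$ and $\inf\beta_j\ge60\sup\alpha_j$, then
\[
2^{-19}\,\Psi(\alpha,\beta,s)\le k^*(\alpha,\beta,s)\le
2^{26}\,\Psi(\alpha,\beta,s).
\]
\end{corollary}

\begin{proof}
The $h_j$ do not depend on $\beta$, and $y_{60j}\ge60y_j$. Hence
$\Psi(\alpha,\beta,s)\le60\,\Psi(\alpha,\beta/60,s)$. Apply
Theorem~\ref{th:lower} to $(\alpha,\beta/60,s)$, and Theorem~\ref{th:upper} to
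$(\alpha,\beta,s)$.
\end{proof}

\section{Rectangles and Deflated GMRES}\label{sec:rect}

\subsection{The case when the spectrum of $\bH\bM$ lies in $[1,\mu]$}

This is the situation of \cite{SS2}, where $\bH$ is a good preconditioner for
$\bM$ and has been scaled.

\begin{theorem}[Effective rectangle]\label{th:rect}
Let $\eps\le1/e$, and let $\alpha_j=1$ and $\beta_j=\mu\ge2$ for all $j$. For
every nonincreasing sequence $s_j\ge0$,
\[
k^*(\alpha,\beta,s)\asymp L\sqrt{(1+\rho)(\mu+\rho)},\qquad
\rho=\min_{i\ge0}\Big(s_{i+1}+\frac iL\Big).
\]
\end{theorem}

\begin{proof}
Let $J=m_0+1+\lfloor L\rfloor$. By \eqref{eq:Lam}, $h_j=1/L$ for $j\le J$. The
definition of $m_0$ then gives $Ls_{m_0+1}<m_0+1$, and $Ls_i\ge m_0$ for
$i\le m_0$. So $m_0\le L\rho\le2m_0+1$ and $J\asymp L(1+\rho)$.

For $j>J$ we have $\Lambda_j=j-1-m_0$. Thus $j\log(h_{j+1}/h_j)$ equals $1$ for
$j>J$, and lies in $[0,1]$ for $j=J$. It follows that $y_j\asymp j^2/(LJ)$ for
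all $j\ge J/2$. Now $\Psi$ is the first $j>m_0$ with $y_j>\mu$, and
$\Psi\ge J/2$ by \eqref{eq:PsiL}. Hence
\[
\Psi\asymp J+\sqrt{LJ\mu}\asymp L\sqrt{(1+\rho)(\mu+\rho)} .
\]
Theorem~\ref{th:upper} gives the upper bound, and Corollary~\ref{cor:two} gives
the lower bound for $\mu\ge60$.

For $2\le\mu<60$ the expression above is $\asymp L+m_0$. The nodes $z_j$ of
Section~\ref{sec:lower} have real parts in $[1,2]$ by \eqref{eq:aj}. Taking
$n_1=0$ therefore shows that $k^*\ge(m_0+1)/128$. Next take as nodes the $k+1$
extreme points of the degree $k$ Chebyshev polynomial of $[1,2]$. The Lagrange
basis polynomials alternate in sign at $0$, so $S=T_k(3)\le6^k$, where $T_k$ is
the standard Chebyshev polynomial. By \eqref{eq:lagr}, $k^*\ge L/\log6$.
\end{proof}

\begin{remark}
Suppose that $\bN$ has rank at most $m$ and arbitrary norm. For $\mu\ge2$,
Theorem~\ref{th:rect} shows that the worst-case count has the order
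$\sqrt\mu\,L+\sqrt{\mu mL}+m$. The rule of one extra step per outlier misses
the middle term.
\end{remark}

\subsection{Spectral deflation}

Let the columns of $\bY$ be independent eigenvectors of
$\bN\bx=\lambda\bH^{-1}\bx$ for $m$ eigenvalues of largest modulus, with ties
broken arbitrarily. As in \cite{SS2}, let $\bY=\bH\bA\bZ$ and
$\bP_D=\bI-\bA\bZ(\bY^*\bA\bZ)^{-1}\bY^*$. Deflated GMRES is \eqref{eq:gmres}
with $\bP_D\bA$ and $\bP_D\br_0$ in place of $\bA$ and $\br_0$.

\begin{corollary}\label{cor:defl}
For the profile and tolerance of Theorem~\ref{th:rect}, the worst-case
iteration count of Deflated GMRES is
\[
\asymp L\sqrt{(1+\rho_m)(\mu+\rho_m)},\qquad
\rho_m=\min_{i\ge0}\Big(s_{m+i+1}+\frac iL\Big).
\]
In particular, deflating $m\le L(1+\rho)/2$ vectors changes the worst-case
count by at most an absolute constant factor.
\end{corollary}

\begin{proof}
The matrix $\bH^{1/2}\bP_D\bH^{-1/2}$ is the orthogonal projector onto the
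complement of the columns of $\bH^{-1/2}\bY$, which are eigenvectors of
$\bH^{1/2}\bN\bH^{1/2}$. So Deflated GMRES is GMRES for the compression of
$\bH^{1/2}\bA\bH^{1/2}$ to that complement. This compression obeys the profile
in which $s_j$ is replaced by $s_{m+j}$. Conversely, every matrix that obeys
the shifted profile is such a compression: take its direct sum with
$\operatorname{diag}(1+\ii s_1,\dots,1+\ii s_m)$. Theorem~\ref{th:rect} now
gives the first claim. The second follows from $\rho-m/L\le\rho_m\le\rho$.
\end{proof}

For bounded $\mu$, the undeflated count has the order $L(1+\rho)$. To improve
this order, the dimension of the spectral deflation space must therefore be at
least comparable to the number of undeflated iterations.

\subsection{Outliers on every side of a rectangle}

The next bound assigns a cost to each eigenvalue that falls outside
$[a,b]+\ii[-\tau,\tau]$. For $\bN=\mathbf 0$ and $\tau=a$ it has the form of
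the Hermitian estimate of Axelsson and Lindskog \cite{AL}.

\begin{theorem}\label{th:prices}
Let $\bA$ be pd, $\bH$ hpd, $\eps\le1/e$ and $0<a\le\tau\le b$. Suppose that
$\bH\bM$ has $n_M$ eigenvalues above $b$, and that $\bH\bN$ has $n_N$
eigenvalues of modulus above $\tau$. With an absolute constant $C$, the
iteration count is at most
\[
C\Big(\frac{\sqrt{b\tau}}a\,L_a+\sqrt{\frac b\tau}\;n_N+n_M\Big),\qquad
L_a:=L+\sum_j\log_+\frac a{\lambda_j(\bH\bM)} .
\]
\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:upper}, with $\|\br_k\|>\eps$. If
$\lambda_{\min}>b$, then $n_M=n$ and there is nothing to prove. Otherwise take
the profile of $\bA$ truncated at $c=\lambda_{\min}$.

Consider $v_{a/4}$ from \eqref{eq:va}. At $x=0$ its integrand is at most
$\phi(\Re\theta)$, where $\phi(t)=\log_+(a/(2t))$ is convex and nonincreasing.
By the Schur form, \eqref{eq:ReB} and interlacing, the eigenvalues $\theta$ of
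$\bB_w$ satisfy
\[
\sum_\theta\phi(\Re\theta)\le\tr\phi(\Re\bB_w)
\le\tr\phi(\tfrac12\Re\bB_0)\le2(L_a-L).
\]
So $v_{a/4}(0)\le4L_a$, and Harnack's inequality gives
\[
u(\tau)\le v_{a/4}(-\tau)\le(1+4\tau/a)\,v_{a/4}(0)\le20\,\tau L_a/a .
\]
Let $E=200(n_N+3+u(\tau))$. By Lemma~\ref{lem:three}(b), $(u(x)+E)/\sqrt x$ is
nonincreasing. Hence $u(4b)\le2\sqrt{b/\tau}\,(u(\tau)+E)$. Now apply
Lemma~\ref{lem:three}(c) with $j=n_M+n_N+1$ and $x=4b$.
\end{proof}

\section{The convection-diffusion-reaction problem}\label{sec:cd}

We return to the class of problems used for the experiments in
\cite{SS1,SS2}. Let $\mathcal D\subset\mathbb R^d$ be a bounded domain, and let
$V_h$ be any finite-dimensional subspace of $H^1_0(\mathcal D)$. Let $\bM$ and
$\bN$ be the Galerkin matrices of the forms
\[
\int_{\mathcal D}\big(\nu_0\nabla\varphi\cdot\nabla\bar\psi
+c\,\varphi\bar\psi\big)
\qquad\text{and}\qquad
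\frac12\int_{\mathcal D}\big((\mathbf a\cdot\nabla\varphi)\bar\psi
-(\mathbf a\cdot\nabla\bar\psi)\varphi\big).
\]
Here $\nu_0>0$ is the viscosity and $\mathbf a$ is a bounded real convection
field. The function $c$ is the reaction coefficient plus
$\frac12\operatorname{div}\mathbf a$, and it is assumed bounded and
nonnegative. The P\'eclet number is
$\mathrm{Pe}=\|\mathbf a\|_\infty|\mathcal D|^{1/d}/\nu_0$.

\begin{theorem}\label{th:cd}
Let $\bH$ be hpd, $\kappa=\lambda_{\max}(\bH\bM)/\lambda_{\min}(\bH\bM)$ and
$\eps\le1/e$. The iteration count of GMRES without deflation is at most
\[
C_d\Big(\kappa L+(\kappa\,\mathrm{Pe}\,L)^{d/(d+1)}\Big),
\]
where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
By the Li--Yau inequality \cite{LY}, the $j$-th Dirichlet eigenvalue of the
Laplacian on $\mathcal D$ is at least $c_d(j/|\mathcal D|)^{2/d}$, where
$c_d>0$ depends only on $d$. Let $\varphi\in V_h$, with coefficient vector
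$\bx$, be $L^2$-orthogonal to the first $i$ Dirichlet eigenfunctions. Then
\[
|\bx^*\bN\bx|\le\|\mathbf a\|_\infty\|\nabla\varphi\|_{L^2}\|\varphi\|_{L^2}
\le\frac{c_d^{-1/2}\,\mathrm{Pe}}{(i+1)^{1/d}}\,\bx^*\bM\bx
\le\tau\,\bx^*\bH^{-1}\bx,
\]
with $\tau=c_d^{-1/2}\,\mathrm{Pe}\,(i+1)^{-1/d}\lambda_{\max}(\bH\bM)$. These
vectors form a subspace of codimension at most $i$. By the Courant--Fischer
theorem, at most $2i$ eigenvalues of $\bH\bN$ exceed $\tau$ in modulus. By
\eqref{eq:delay}, the iteration count is at most
\[
2i+1+5\kappa(L+\log8)\big(1+c_d^{-1/2}\,\mathrm{Pe}\,(i+1)^{-1/d}\big).
\]
Choose $i=\lfloor(\kappa\,\mathrm{Pe}\,L)^{d/(d+1)}\rfloor$.
\end{proof}

With $\bM$ and $\bH$ fixed, the height of the field of values is proportional
to the strength of the convection, so the undeflated bound of \cite{SS2} grows
linearly in $\mathrm{Pe}$. Theorem~\ref{th:cd} gives $\mathrm{Pe}^{2/3}$ in two
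dimensions and $\mathrm{Pe}^{3/4}$ in three. For the exact preconditioner
$\bH=\bM^{-1}$ the preconditioned operator is normal in the $\bH$-inner
product, and superlinear estimates are well known \cite{FKLR,Wi}.
Theorem~\ref{th:cd} needs only a bound on $\kappa$, and so it covers the
two-level Schwarz preconditioner used in \cite{SS2}.

\section{Conclusion}

For pd systems with an hpd preconditioner, the worst-case iteration count of
GMRES in the $\bH$-norm has been bounded from both sides in terms of the
spectra of $\bH\bM$ and $\bH\bN$. The two bounds agree up to absolute
constants, with the relaxation of $\beta$ stated in \eqref{eq:main}, and the
lower one is attained by normal matrices. They replace the height of the field
of values by the effective height in \eqref{eq:rect}, and they quantify what
spectral deflation can add.

The results concern orders of growth. The constants in
Theorems~\ref{th:upper} and~\ref{th:lower} have not been optimized, and they
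are far too large to predict an individual convergence curve. Sharpness refers
to the worst matrix that obeys a profile, and a particular matrix may converge
much faster. In particular, no lower bound is claimed for the problem of
Section~\ref{sec:cd}.

\end{document}
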